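# How many trials does a spectral test of signal–Poisson coupling need? The exponents 2/3 and 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral tests of coupling between $p$ continuous signals and $n$ spike trains compare the largest squared singular value of a coupling matrix with the upper edge of the Marchenko–Pastur (MP) law. We ask how many trials make such a test valid, for bounded, whitened, deterministic complex signals and independent homogeneous Poisson processes, with $p$ proportional to $n$. Let $m$ be the expected number of spikes per process, pooled over trials. If each process is normalized by its true rate, we prove Tracy–Widom fluctuations around the MP edge for $m\ge n^{2/3+\epsilon}$. If it is normalized by its observed spike count, $m\ge n^{1/3+\epsilon}$ is enough, provided the total signal power is nearly constant in time, as it is for phase signals. Neither exponent can be lowered, even for equal rates. For $n^\epsilon\le m\le n^{2/3-\epsilon}$, rate normalization produces at least a constant times $n/m^{3/2}$ spurious significant singular values, whatever the signals. For $n^\epsilon\le m\le n^{1/3-\epsilon}$, count normalization produces at least a constant times $n/m^{3}$ of them for Fourier signals. The constants are explicit in the fourth order moments of the signals.

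## 1 Introduction

Modern recordings pair the spikes of many neurons with many channels of field potential. Safavi, Logothetis and Besserve (2020) summarize such data by a coupling matrix, and declare a singular value significant when its normalized square exceeds the MP edge. For $n$ uncoupled Poisson units, they prove that the largest eigenvalue converges to this edge if the number $K$ of trials grows like $n^2$. They leave open whether linear growth suffices, and whether the Tracy–Widom law can supply p-values.

Convergence to the edge does not control false positives, because the threshold is placed exactly at the limit. What matters is the position of the eigenvalue on the scale $n^{-2/3}$ of its fluctuations. General comparison inequalities (Brailovskaya and van Handel, 2024; Tropp, 2026) locate it to first order with far fewer than $n^2$ trials, but do not resolve this scale.

The closest results on this scale concern sparse matrices with independent entries. With $m$ nonzero entries per column, the edge moves by order $1/m$, and the Tracy–Widom law holds around the moved edge for $m\ge n^{1/3+\epsilon}$ (Lee and Schnelli, 2018; Hwang, Lee and Schnelli, 2019). The exponent $2/3$ for the unmoved edge is thus known in that model. Normalized columns with dense independent entries were treated by Pillai and Yin (2012) and Bao, Pan and Zhou (2012).

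The entries in a column of a coupling matrix are dependent. For dependent entries, local laws (Fan et al., 2026) and Tracy–Widom limits (Chen and Lyu, 2026; see also arXiv:2612.24223) have been obtained under concentration of quadratic forms. That property fails here when the number of trials is polynomially smaller than $n$ (Remark 2).

We answer both questions of Safavi et al. with sharp exponents. Their theorems normalize each unit by its rate, while their simulations use its spike count. The two choices agree to first order, yet require different numbers of trials. With rates, the critical number is $n^{2/3}$ for every admissible signal. With counts, any power of $n$ above $1/3$ suffices for all signals of steady power, and the Fourier basis shows that this is optimal. Below these thresholds we compute the spectrum that crosses the edge. Full proofs are in the appendices.

## 2 Background

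### 2.1 Coupling matrices

Rescale a trial of duration $T$ to $[0,1]$, and let $x(t)\in\mathbb C^p$ be the signal, identical across trials. Pool the $K$ trials of a unit $k$ of rate $\lambda_k$. Without coupling, this gives $N_k$ independent uniform times $t_{kj}$, where $N_k$ is Poisson with mean $m_k=K\lambda_kT$. Define

$$
y_k=\frac1{\sqrt{n\,d_k}}\sum_{j=1}^{N_k}x(t_{kj}),\qquad S=\sum_{k=1}^n y_ky_k^* ,
$$

and let $\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $S$. *Rate normalization* is the choice $d_k=m_k$. *Count normalization* is $d_k=N_k$, with $y_k=0$ if $N_k=0$. We put $m=\min_k m_k$, which is proportional to $K$ when rates and duration are fixed.

### 2.2 Random matrix theory

Write

$$
\alpha=p/n,\qquad \theta=(1+\sqrt\alpha)^2,\qquad \sigma_n=n^{-2/3}\alpha^{-1/6}(1+\sqrt\alpha)^{4/3}.
$$

Suppose that the $\sqrt n\,y_k$ are replaced by independent standard complex Gaussian vectors, and that $\alpha$ has a limit in $(0,\infty)$. Then $(\ell_1-\theta)/\sigma_n$ converges in law to the Tracy–Widom distribution, whose distribution function $F_2$ is continuous (Johansson, 2000; El Karoui, 2006). This is the only random matrix theorem that we use without proof.

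## 3 Assessment of the null spectrum at the edge

### 3.1 Mathematical formulation

The following setting contains the complex null model of Safavi et al. (2020, Assumption 2).

**Assumption 1.** The ratio $p/n$ has a limit in $(0,\infty)$. The units are independent homogeneous Poisson processes. The signal is deterministic and measurable, may depend on $n$, and satisfies, for a constant $L$,

$$
\int x=0,\qquad \int xx^*=I,\qquad \int xx^\top=0,\qquad |x(t)|^2\le Lp .
$$

Two fourth order quantities will appear:

$$
\mu=\frac1{p^2}\int|x|^4,\qquad
\omega=\frac1{p^3}\iint|x(t)^*x(t')|^4\,dt\,dt'=\frac1{p^3}\sum_{j,l,j',l'}\Big|\int \bar x_jx_lx_{j'}\bar x_{l'}\Big|^2 .
$$

We have $1\le\mu\le L$ and $\omega\le L^2$. We say that the signal has *steady power* if $\mu-1\le Ln^{-2/3}$. Phase signals, for which $|x_j(t)|=1$, have $\mu=1$.

We distinguish three cases, each with a noise level $\rho$ and an edge correction $\kappa$.

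| Case | Normalization | Further condition | $\rho$ | $\kappa$ |
|---|---|---|---|---|
| (i) | rate | none | $m^{-1/2}$ | $\mu/m$ |
| (ii) | count | none | $m^{-1/2}$ | $(\mu-1)/m$ |
| (iii) | count | steady power | $m^{-1}$ | $\omega/m^2$ |

The transition takes place at $\rho=n^{-1/3}$. This means $m=n^{2/3}$ in cases (i) and (ii), and $m=n^{1/3}$ in case (iii).

**Theorem 1.** *Under Assumption 1, in any of the three cases, suppose that $\rho\le n^{-1/3-\epsilon}$ for some fixed $\epsilon>0$. Then for every real $t$,*

$$
\mathbb P(\ell_1\le\theta+t\sigma_n)\longrightarrow F_2(t).
$$

*Sketch of the proof.* Adding the units one at a time, while moving the spectral parameter, gives a martingale expansion of the resolvent $G$. Near the edge, the leading random part of $G$ is a multiple of $S-I$. We then replace the units one at a time by nearly Gaussian ones. In case (iii) one term of this comparison is too large to be bounded in absolute value. It is controlled by showing that $S-I$ and $\operatorname{Im}G$ are almost uncorrelated. ∎

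**Theorem 2.** *Under Assumption 1, in any of the three cases, suppose that all rates are equal, that $n^{-1/3+\epsilon}\le\rho\le n^{-\epsilon}$, and that $\kappa\ge c\rho^2$, for fixed $\epsilon,c>0$. Put $e_n=\sqrt\alpha\,\theta\kappa$. Then for fixed real $a<a'$,*

$$
\frac{\#\{j:\ \theta+ae_n<\ell_j\le\theta+a'e_n\}}{(1+\sqrt\alpha)\,p\,\kappa^{3/2}}\longrightarrow\frac1\pi\int_a^{a'}\sqrt{(1-w)_+}\,dw
$$

*in probability.*

*Sketch of the proof.* The MP equation acquires a correction proportional to the variance of $y_k^*Gy_k$. In cases (i) and (ii), this variance comes from the total power sampled by the unit. In case (iii) that source is removed. There remain fluctuations of $x(t)^*Gx(t)/p$ of size $\sqrt{\omega/m}$, which the unit averages over its $m$ spikes. The corrected equation has a square-root edge at $\theta+e_n$. ∎

**Remark 1.** The condition $\kappa\ge c\rho^2$ always holds in case (i). It reads $\mu-1\ge c$ in case (ii) and $\omega\ge c$ in case (iii). The signals $x_l(t)=\sqrt2\,e^{4\pi\mathrm ilt}\mathbf 1_{t\le1/2}$ have $\mu=2$, so steady power cannot be omitted from case (iii).

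### 3.2 Application to significance assessment

Fix $t$, and declare $\ell_j$ significant if $\ell_j>\theta+t\sigma_n$. The rule of Safavi et al. corresponds to $t=0$.

**Corollary 1.** *Under the hypotheses of Theorem 1, the probability of a false positive tends to $1-F_2(t)$. Under those of Theorem 2 it tends to one, and with probability tending to one the number of eigenvalues declared significant is at least*

$$
\Big(\frac2{3\pi}-o(1)\Big)(1+\sqrt\alpha)\,p\,\kappa^{3/2}.
$$

*Proof.* The first statement is Theorem 1. For the second, note that $\sigma_n=o(e_n)$, and apply Theorem 2 with $a'=1$ and $a>0$ arbitrarily small. ∎

With enough trials, the plain MP threshold therefore has asymptotic level $1-F_2(0)\approx0.03$, and $1-F_2((\ell_1-\theta)/\sigma_n)$ is an asymptotically exact p-value.

### 3.3 Example: the Fourier basis

Let $x_l(t)=e^{2\pi\mathrm ilt}$ for $1\le l\le p$. Then $\mu=1$. Counting the solutions of $l+j'=j+l'$ gives $\omega=\frac23+\frac1{3p^2}$. Corollary 1 specializes as follows.

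**Corollary 2.** *Under Assumption 1, take the Fourier basis, a fixed common rate, a fixed duration, and $K=\lceil n^\nu\rceil$ trials with $\nu>0$. Under rate normalization, the false positive probability tends to $1$ if $\nu<2/3$ and to $1-F_2(t)$ if $\nu>2/3$. Under count normalization the same holds with $1/3$ in place of $2/3$.*

For $p=n$, the lower bounds on the number of spurious components are about $0.42\,n/m^{3/2}$ and $0.23\,n/m^3$, respectively.

**Remark 2.** In this example $A=x(0)x(0)^*/p$ has Hilbert–Schmidt norm one, but Lemma 1 below gives $\operatorname{Var}(n\,y_k^*Ay_k)\ge cn/m$. For $m\le n^{1-\epsilon}$, quadratic forms thus do not concentrate on the scale $n^{o(1)}\|A\|_{\rm HS}$ assumed by Fan et al. (2026).

## 4 Discussion

**Insights for data analysis.** Even when the true rates are known, the observed counts give the better normalization for signals of steady power. The role of fourth order moments also depends on this choice. The sum $p^3\omega$ is essentially the one in the sufficient condition of Safavi et al. (2020, Theorem 3). It does not enter the leading edge correction under rate normalization, and it determines that correction in case (iii) when $\omega\ge c$.

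**Limits and extensions.** We do not treat the critical windows $\rho=n^{-1/3+o(1)}$, subpolynomial $m$, real signals or non-Poisson units. In case (iii), signals with $\omega\to0$ may need fewer than $n^{1/3}$ trials. Finally, the lower bounds concern tests centered at the MP edge, and do not exclude a valid recentered test with fewer trials.

## Conclusion

In the complex Poisson null model, Tracy–Widom p-values are valid with a sublinear number of trials. The optimal exponent is $2/3$ under rate normalization. Under count normalization it is $1/3$ for the class of signals with steady power.

## A Proofs of main text theorems

### A.1 Conventions and auxiliary statements

From now on $m$ is a common lower bound for the $m_k$, with $n^\epsilon\le m\le n$. Put

$$
u=x/\sqrt p,\qquad \gamma=\rho+n^{-1/3},\qquad\text{so that}\qquad 1/m\le\rho\le\gamma,\quad 1/n\le\gamma^3 .
$$

We write $A_{ab}=a^*Ab$ and $\int A_{uu}=\int_0^1u(t)^*Au(t)\,dt=\operatorname{tr}A/p$. For a matrix, $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/2\mathrm i$.

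**Truncation of the counts.** Condition each $N_k$ to lie in $[m_k/2,2m_k]$. Under rate normalization, also replace $d_k$ by the conditional mean of $N_k$. The first change costs $O(ne^{-cm})$ in total variation. The second multiplies each eigenvalue by $1+O(e^{-cm})$. Neither affects the theorems. A *column* is now a vector

$$
y=\sqrt{\alpha/d}\,\sum_{j\le N}u_j,\qquad u_j=u(t_j),\qquad \mathbb E(N/d)=1,\qquad \mathbb E\,yy^*=I/n .
$$

We denote by $\mathbb E_i$ the expectation over column $i$, and put $Q_i=1-\mathbb E_i$.

**Resolvents.** For a set of $k$ columns, let

$$
S=\sum yy^*,\qquad \Delta=S-\tfrac knI,\qquad G=(S-z)^{-1},\qquad g=\tfrac1n\operatorname{tr}G\qquad(\operatorname{Im}z>0).
$$

A superscript in parentheses lists removed columns. Adding a further column $y$ changes $G$ by $-Gyy^*G/(1+q)$, where $q=y^*Gy$. The spectral theorem gives

$$
|Ga|^2=|G^*a|^2=\frac{\operatorname{Im}G_{aa}}{\operatorname{Im}z},\qquad \operatorname{Im}(zG)\ge0,\qquad \frac1{|1+q|},\ \frac1{|1+g|}\le\frac{|z|}{\operatorname{Im}z}. \tag{1}
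$$

With $q_i=y_i^*G^{(i)}y_i$ and $f(q)=q/(1+q)$, the identity $SG=I+zG$ and the rank one update give

$$
\alpha+zg=\frac1n\sum_i f(q_i),\qquad |g^{(i)}-g|\le\frac{|G^{(i)}y_i|^2}{n|1+q_i|}. \tag{2}
$$

The MP equation is $z=Z(s)$, where $Z(s)=-\alpha/s+1/(1+s)$. At $s_+=-\sqrt\alpha/(1+\sqrt\alpha)$,

$$
Z(s)=\theta+\frac{\theta^2}{\sqrt\alpha}(s-s_+)^2+O(|s-s_+|^3). \tag{3}
$$

Let $M_0(s)=s/\alpha$ and $M_1(s)=M_0(s)^2/(1+s)$. Without an argument, they are evaluated at $s_+$ and are real.

**Orders of magnitude.** We write $X\prec\zeta$, or $X=O_\prec(\zeta)$, if $\|X\|_{L^r}\le C_{r,\epsilon'}n^{\epsilon'}\zeta$ for all $r\ge1$ and $\epsilon'>0$. Bounds are uniform in all indices and all $m_k\ge m$. This relation is preserved by products, averages and conditional expectations.

It implies that $|X|\le n^{\epsilon'}\zeta$ outside an event of superpolynomially small probability. The converse holds for all variables below, since by (1) their $L^r$ norms are bounded by a fixed power of $n$. We discard such events without further comment.

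For a small fixed $\delta>0$, we write $X\prec_\delta\zeta$ if $X\prec n^{C\delta}\zeta$ with an absolute constant $C$. The letters $a,b$ denote deterministic unit vectors, and $[A]\prec\zeta$ means that $A_{ab}\prec\zeta$ uniformly in them. By conditioning, such bounds extend to random vectors that are independent of $A$ and have norm $\prec1$.

**Quadratic forms.** Split $y^*Ay-\frac1n\operatorname{tr}A=D_A+U_A$, where

$$
D_A=\frac\alpha d\sum_jA_{u_ju_j}-\frac1n\operatorname{tr}A,\qquad U_A=\frac\alpha d\sum_{j\ne j'}A_{u_ju_{j'}} .
$$

The next three statements are proved in Appendix B.

**Lemma 1.** *For deterministic $A,B,B'$, the variables $D_A$, $U_A$ and $D_AU_B$ have mean zero, and*

$$
\begin{aligned}
\mathbb E\,D_AD_B&=v\Big(\int A_{uu}B_{uu}-\iota\int A_{uu}\int B_{uu}\Big),\\
\mathbb E\,U_AU_B&=(1+O(m^{-1}))\,n^{-2}\operatorname{tr}AB,\\
\mathbb E\,U_AU_BU_{B'}&=(1+O(m^{-1}))\,n^{-3}\operatorname{tr}(ABB'+AB'B)+O\Big(\frac1m\max_{X\in\{A,B,B'\}}\iint|X_{u(t)u(t')}|^3\Big).
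\end{aligned}
$$

*Here $v=\alpha^2m_k^{-1}(1+O(m^{-1}))$ for column $k$. Under count normalization $\iota=1$, and under rate normalization $\iota=O(e^{-cm})$.*

**Lemma 2.**

*(a) We have $|y|\prec1$, $a^*y\prec m^{-1/2}$, $[\Delta]\prec m^{-1/2}$ and $\frac1n\operatorname{tr}\Delta\prec n^{-1/2}$.*

*(b) If $A$ is independent of $y$ and $[A]\prec\vartheta$, then $D_A\prec m^{-1/2}\vartheta$.*

*(c) Let the resolvent $G$ and the columns $y,y'$ be independent. Suppose that $|Ga|^2\prec_\delta n\gamma^2$ and $[G-M]\prec_\delta\vartheta$ for a bounded deterministic scalar $M$. Then $D_G\prec_\delta\rho+m^{-1/2}(\gamma+\vartheta)$, and*

$$
a^*(G-M)y,\quad y^*(G-M)a,\quad y^*Gy',\quad U_G,\quad y^*Gy-g\ \prec_\delta\ \gamma+m^{-1/2}\vartheta .
$$

**Proposition 1.** *Let $\delta$ be small in terms of $\epsilon$. For any set of at least $n-2$ columns, and for $|z-\theta|\le n^\delta\gamma^2$ and $\operatorname{Im}z\ge n^{-\delta}\gamma^2$,*

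$$
[\,G-M_0+M_1\Delta\,]\prec_\delta\gamma .
$$

In this window, Proposition 1, Lemma 2 and (1) give the following bounds, for further independent columns $y,y'$:

$$
\begin{gathered}
[\operatorname{Im}G],\ \ g-s_+,\ \ y^*Gy-s_+,\ \ U_G,\ \ y^*Gy'\ \prec_\delta\gamma,\qquad D_G\prec_\delta\rho+\sqrt{\gamma/m},\\
[G-M_0],\ \ a^*Gy,\ \ y^*Ga\ \prec_\delta\sqrt\gamma,\qquad |Ga|^2\prec_\delta\gamma^{-1},\qquad \|G\|_{\rm HS}^2\prec_\delta n/\gamma .
\end{gathered} \tag{4}
$$

### A.2 Proof of Theorem 1

We use Green function comparison (Erdős, Yau and Yin, 2012), replacing whole columns as in Pillai and Yin (2012). We may assume that $\epsilon\le1/6$, and lower $m$ until $\rho=n^{-1/3-\epsilon}$. Then $\gamma\asymp n^{-1/3}$ and $1/m\le\rho\le n^{-\epsilon}\gamma$.

**Step 1: a smoothed eigenvalue count.** Fix a real $E=\theta+O(n^{-2/3})$. Put $\eta=n^{-\delta}\gamma^2$ and $z_\nu=E+\mathrm i\nu\eta$ for $\nu=1,2$. With $w_1=2/\pi$ and $w_2=-1/\pi$, define

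$$
h(\lambda)=\sum_\nu w_\nu\arg(z_\nu-\lambda),\qquad H=\sum_jh(\ell_j).
$$

Then $h(-\infty)=0$, $h(E)=1/2$, and

$$
h'(E+\lambda)=\frac{6\eta^3}{\pi(\lambda^2+\eta^2)(\lambda^2+4\eta^2)} .
$$

Hence $\ell_1\ge E$ implies $H\ge1/2$. Let $\eta'=n^{-\delta'}\gamma^2$ with $0<\delta'\ll\delta$. On the event $\ell_1\le E-\eta'$,

$$
H\le\sum_j\frac{\eta^3}{|\ell_j-E|^3}\le\frac{2\eta^3}{\eta'^2}\,n\operatorname{Im}g(E+\mathrm i\eta')\prec n^{-3\delta+C\delta'},
$$

by (4) applied with $\delta'$. Take a smooth $F:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Uniformly in the $m_k\ge m$,

$$
\mathbb P(\ell_1\le E-\eta')-o(1)\le\mathbb EF(H)\le\mathbb P(\ell_1\le E). \tag{5}
$$

Call a term *negligible* if its expectation is $O(n^{C\delta-\epsilon/2}\gamma^3)$, which is $o(1/n)$ for small $\delta$. We will show that changing one $m_k$ to any other value at least $m$ changes $\mathbb EF(H)$ negligibly.

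This suffices. Change all the $m_k$ to $m'$ and let $m'\to\infty$ at fixed $n$. By the central limit theorem, the vectors $\sqrt n\,y_k$ become standard complex Gaussian. Since $\eta'=o(\sigma_n)$, inequality (5) for both families transfers the limit of Section 2.2 to $\ell_1$.

**Step 2: expansion in one column.** Let $y=y_k$. Let $G_\nu$, $g_\nu$, $\Delta$ and $H^\circ$ be formed from the other columns, the first two at $z_\nu$. Put $q_\nu=y^*G_\nu y$. The rank one determinant formula, followed continuously as $yy^*$ is switched on, gives

$$
H=H^\circ+\sum_\nu w_\nu\arg(1+q_\nu).
$$

Put $H_0=H^\circ+\sum_\nu w_\nu\arg(1+g_\nu)$ and $\zeta_\nu=(q_\nu-g_\nu)/(1+g_\nu)\prec_\delta\gamma$. Up to an error $\prec_\delta\gamma^4$,

$$
F(H)=F(H_0)+F'(H_0)\sum_\nu w_\nu\operatorname{Im}\big(\zeta_\nu-\tfrac12\zeta_\nu^2\big)+\tfrac12F''(H_0)\Big(\sum_\nu w_\nu\operatorname{Im}\zeta_\nu\Big)^2+P_3 .
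$$

Here $P_3$ is a cubic form in the $\zeta_\nu,\bar\zeta_\nu$, with bounded coefficients that do not depend on $y$.

Insert $q_\nu-g_\nu=D_{G_\nu}+U_{G_\nu}$ and apply $\mathbb E_k$. The linear terms and the mixed quadratic terms vanish. By (4), $D_{G_\nu}\prec_\delta n^{-\epsilon/2}\gamma$, so cubic terms containing a $D$ are negligible.

Consider the terms containing only $U$'s. For $A,B,B'$ among the $G_\nu,G_\nu^*$, the bounds (4), $[A]\prec1$ and $\|A\|\le1/\eta$ give

$$
n^{-2}\operatorname{tr}AB\prec_\delta\gamma^2,\qquad n^{-3}\operatorname{tr}ABB'\prec_\delta\gamma^3,\qquad \iint|A_{u(t)u(t')}|^3\prec_\delta\gamma^2 .
$$

The last bound uses $\iint|A_{u(t)u(t')}|^2=p^{-2}\|A\|_{\rm HS}^2$. By Lemma 1, these terms equal expressions that do not depend on $m_k$, up to negligible errors of order $\gamma^2/m$.

There remain the terms quadratic in $D$. In them we may replace $1+g_\nu$ by the real number $1+s_+$, at the negligible cost $\gamma|D|^2$. They are then constant multiples of

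$$
F''(H_0)\,\mathbb E_kD_{\operatorname{Im}G_\nu}D_{\operatorname{Im}G_{\nu'}}\qquad\text{and}\qquad F'(H_0)\,\mathbb E_kD_{\operatorname{Re}G_\nu}D_{\operatorname{Im}G_\nu}. \tag{6}
$$

Lemma 2(b) gives $D_{\operatorname{Im}G}\prec_\delta\gamma m^{-1/2}$ and $D_{\operatorname{Re}G}\prec m^{-1/2}$. The first term is therefore $\prec_\delta\gamma^2/m$, which is negligible. The second is $\prec_\delta\gamma/m$. In cases (i) and (ii) this equals $\gamma\rho^2$, and the proof is complete.

**Step 3: the second term of (6) in case (iii).** Write $G=G_\nu$. By Lemma 1, $\mathbb E_kD_{\operatorname{Re}G}D_{\operatorname{Im}G}$ is $v=O(1/m)$ times the covariance over $t$ of $\operatorname{Re}G_{uu}$ and $\operatorname{Im}G_{uu}$. By Proposition 1,

$$
\operatorname{Re}G_{uu}=M_0|u|^2-M_1\Delta_{uu}+O_{\prec_\delta}(\gamma).
$$

Steady power gives $\||u|^2-1\|_{L^2(dt)}=O(\gamma)$, and Lemma 2(a) gives $\int\Delta_{uu}\prec n^{-1/2}$. The covariance is thus $-M_1\int\Delta_{uu}\operatorname{Im}G_{uu}+O_{\prec_\delta}(\gamma^2)$. It remains to prove, uniformly in $a$, that

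$$
\mathbb E\big[F'(H_0)\,\Delta_{aa}\operatorname{Im}G_{aa}\big]=O(n^{C\delta}\gamma^2). \tag{7}
$$

Write $\Delta_{aa}=\sum_{l\ne k}\chi_l$, with $\chi_l=|a^*y_l|^2-1/n$. Since $\mathbb E|\chi_l|\le2/n$, in the $l$-th summand we may alter the factor multiplying $\chi_l$ by any quantity $\prec_\delta\gamma^2$.

Let $\tilde G$ and $\tilde H$ be formed without columns $k$ and $l$. By (4), $H_0-\tilde H\prec_\delta\gamma$ and $\operatorname{Im}G_{aa}\prec_\delta\gamma$. We may therefore replace $F'(H_0)$ by $F'(\tilde H)$. Next, with $B=\tilde Gaa^*\tilde G$, we have $y_l^*By_l\prec_\delta\gamma$, so

$$
G_{aa}=\tilde G_{aa}-\frac{y_l^*By_l}{1+y_l^*\tilde Gy_l}=\tilde G_{aa}-\frac{y_l^*By_l}{1+s_+}+O_{\prec_\delta}(\gamma^2).
$$

The term $\tilde G_{aa}$ contributes nothing, because $\mathbb E_l\chi_l=0$. For the other term, Lemma 1 gives

$$
\big|\mathbb E_l\,\chi_l\,y_l^*(\operatorname{Im}B)y_l\big|\le\frac{C|\tilde G_{aa}|^2}{n^2}+\frac Cm\int\big(|a^*u|^2+p^{-1}\big)\,|\operatorname{Im}B_{uu}| .
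$$

Now $B_{uu}=\tilde G_{ua}\tilde G_{au}=|\tilde G_{ua}|^2+2\mathrm i\,\tilde G_{ua}(\operatorname{Im}\tilde G)_{au}$. Hence $\operatorname{Im}B_{uu}\prec_\delta\gamma$ for each $t$. As $\int|a^*u|^2=1/p$, the right side is $\prec_\delta n^{-2}+\gamma/(mn)\le2\gamma^2/n$. Summing over $l$ proves (7). ∎

### A.3 Proof of Theorem 2

Here $m_k=m$, $\gamma\asymp\rho$ and $e_n\asymp\rho^2$. Fix $w$ with $\operatorname{Im}w>0$, and let $z=\theta+e_nw$. This point lies in the window of Proposition 1 for every $\delta$. The proposition and (4) therefore hold with $\prec$ in place of $\prec_\delta$. Put $\Psi^2=1/(n\rho)\le n^{-3\epsilon}\rho^2$. We evaluate (2) up to $o(\rho^2)$.

**Step 1: the fluctuating part.** Let $W_i=Q_if(q_i)\prec\rho$. For $l\ne i$, put $\Gamma_{jj'}=y_j^*G^{(il)}y_{j'}$, where $j,j'\in\{i,l\}$. Then

$$
q_i=\Gamma_{ii}-\frac{\Gamma_{il}\Gamma_{li}}{1+\Gamma_{ll}},\qquad \Gamma_{li}\prec\rho,\qquad \mathbb E|\Gamma_{il}|^2=n^{-2}\,\mathbb E\|G^{(il)}\|_{\rm HS}^2\le n^{o(1)}\Psi^2 .
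$$

Since $\Gamma_{ii}$ does not depend on $y_l$, we get $\|Q_lW_i\|_{L^2}\le n^{o(1)}\rho\Psi$. The $Q_i$ are commuting orthogonal projections, so $\mathbb E\,W_i\overline{W_l}=\mathbb E\,(Q_lW_i)\overline{Q_iW_l}$. Thus

$$
\mathbb E\Big|\frac1n\sum_iW_i\Big|^2\le n^{o(1)}\big(\rho^2/n+\rho^2\Psi^2\big)=o(\rho^4).
$$

**Step 2: the conditional mean.** Taylor expansion at $g^{(i)}$, together with (2), (4) and Lemma 1, gives

$$
\mathbb E_if(q_i)=f(g)-\frac{\mathbb E_iD_{G^{(i)}}^2}{(1+s_+)^3}+O_\prec(\rho^3+\Psi^2).
$$

We claim that, with an error measured in $L^1(\mathbb P)$,

$$
\mathbb E_iD_{G^{(i)}}^2=s_+^2\kappa+o(\rho^2). \tag{8}
$$

In cases (i) and (ii), this follows by inserting $G^{(i)}_{uu}=M_0|u|^2+O_\prec(\sqrt\gamma)$ in Lemma 1.

In case (iii), drop the superscript $(i)$. By Proposition 1, steady power and Lemma 2(a), the function $G_{uu}-\int G_{uu}$ equals $-M_1\Delta_{uu}$ up to an error whose $L^2(dt)$ norm is $\prec1/m$. Hence

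$$
\mathbb E_iD_G^2=vM_1^2\int\Delta_{uu}^2+O_\prec(m^{-5/2}). \tag{9}
$$

Write $\Delta_{uu}=\sum_{l\ne i}\chi_l(t)$, where $\chi_l(t)=|u(t)^*y_l|^2-|u(t)|^2/n$. These functions are independent and centered. Lemma 1 with $A=B=u(t)u(t)^*$ gives

$$
\mathbb E\chi_l(t)^2=v\int|u(t)^*u(t')|^4dt'+O(n^{-2})=O(1/n),\qquad \mathbb E\int\Delta_{uu}^2=\frac{\alpha\omega}m+o(1/m).
$$

To bound the variance, use $\|\chi_l\|_\infty\le C(1+|y_l|^2)$ and $\|\chi_l\|_1\le C(1+|y_l|^2)/n$, with norms taken in $t$. They imply $\mathbb E\|\chi_l\|_2^4=O(n^{-2})$. The kernel $\Sigma(t,t')=\mathbb E\chi_l(t)\chi_l(t')$ satisfies $\sup|\Sigma|=O(1/n)$ and $\iint|\Sigma|=O(n^{-2})$. Therefore

$$
\operatorname{Var}\int\Delta_{uu}^2\le n\,\mathbb E\|\chi_l\|_2^4+2n^2\iint\Sigma^2=O(1/n)=o(m^{-2}).
$$

Since $\alpha^3M_1^2=s_+^2$, equation (9) now yields (8).

**Step 3: the corrected edge.** Substitute Steps 1 and 2 in (2), and divide by $g=s_++O_\prec(\rho)$. Using $|s_+|/(1+s_+)^3=\sqrt\alpha\,\theta$, we obtain

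$$
z=Z(g)+e_n+o_{\mathbb P}(\rho^2).
$$

By (3), and because $\operatorname{Im}g>0$,

$$
\frac{\theta}{\alpha^{1/4}\sqrt{e_n}}\,(g-s_+)\longrightarrow\sqrt{w-1}\quad\text{in probability},
$$

where the root is taken in the upper half-plane.

Let $\mathsf m_n$ give mass $1/((1+\sqrt\alpha)p\kappa^{3/2})$ to each point $(\ell_j-\theta)/e_n$. The imaginary part of the last limit reads

$$
\int\operatorname{Im}\frac1{\lambda-w}\,\mathsf m_n(d\lambda)\longrightarrow\operatorname{Im}\sqrt{w-1}.
$$

Every subsequence has a further subsequence along which this holds almost surely, for a countable dense set of $w$ containing $\mathrm i$. The measures $\mathsf m_n/(1+\lambda^2)$ then have bounded mass. Each of their weak limits on $\mathbb R\cup\{\infty\}$ gives a Herglotz representation of $\operatorname{Im}\sqrt{w-1}$. This representation is unique, so $\mathsf m_n$ converges vaguely to $\pi^{-1}\sqrt{(1-\lambda)_+}\,d\lambda$ along the subsequence. The limit has no atoms, and the theorem follows. ∎

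## B Additional background and useful results

### B.1 Proof of Lemma 1

Condition on $N$ and expand. A term in which some $u_j$ occurs only once vanishes, because $\int u=0$. This gives the three vanishing means. The formula for $\mathbb ED_AD_B$ is the law of total covariance. Under count normalization $v=\alpha^2\mathbb E(1/N)$. Under rate normalization $v=\alpha^2/\mathbb EN$ and $\iota=1-\operatorname{Var}N/\mathbb EN$.

For products of $U$'s, regard each factor $A_{u_ju_{j'}}$ as a directed edge. A vertex of degree two must have one incoming and one outgoing edge, because $\int uu^\top=0$. Two edges must therefore form a directed cycle. Three edges must form a directed triangle or all join the same two vertices.

The cycles give the stated traces. Their coefficients are $\mathbb E\,N(N-1)/d^2$ and $\mathbb E\,N(N-1)(N-2)/d^3$, both equal to $1+O(1/m)$. The triple edges have coefficient $O(1/m)$ and are bounded by Hölder's inequality. ∎

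### B.2 Martingale bounds and proof of Lemma 2

For martingale differences $X_j$ in a Hilbert space and $r\ge2$, the Burkholder–Rosenthal inequality (Burkholder, 1973; Pinelis, 1994) states that

$$
\Big\|\sum_jX_j\Big\|_{L^r}\le C_r\Big\|\Big(\sum_j\mathbb E\big[|X_j|^2\mid\mathcal F_{j-1}\big]\Big)^{1/2}\Big\|_{L^r}+C_r\Big(\sum_j\mathbb E|X_j|^r\Big)^{1/r}. \tag{10}
$$

**Lemma 3.** *Let $X_j,Y_j$, for $j\le n$, depend on $y_1,\dots,y_j$. Suppose that $X_j\prec\zeta$, $Y_j\prec1$ and $\sum_j\mathbb E_j|Y_j|^2\prec1$. Then $\sum_jQ_j(X_jY_j)\prec\zeta$ and $\sum_j|Y_j|^2\prec1$.*

*Proof.* Truncating $X_j$ at $n^{\epsilon'}\zeta$ shows that $\sum_j\mathbb E_j|X_jY_j|^2\prec\zeta^2$. Apply (10) with $r$ large. For the second claim take $X_j=\overline{Y_j}$. ∎

*Proof of Lemma 2.* Given $N$ and $J\subset\{1,\dots,N\}$, let $y_J$ be the part of $y$ due to the spikes in $J$. By (10), $|y_J|$ has bounded moments of every order. Let $\phi$ be a random vector independent of those spikes. Then (10) with $r$ large also gives

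$$
|\phi|\prec\sqrt n\,\zeta_1\ \text{ and }\ \phi^*u(t)\prec\zeta_2\text{ uniformly in }t\quad\Longrightarrow\quad \phi^*y_J\prec\zeta_1+m^{-1/2}\zeta_2 . \tag{11}
$$

(a) Taking $\phi=a$ gives $a^*y_J\prec m^{-1/2}$. Lemma 3, with $X_j=a^*y_j$ and $Y_j=y_j^*b$, bounds $[\Delta]$. The trace of $\Delta$ is a sum of independent centered variables with bounded moments, so it is $\prec\sqrt n$.

(b) Write

$$
D_A=\frac\alpha d\sum_j\Big(A_{u_ju_j}-\int A_{uu}\Big)+\alpha\Big(\frac Nd-1\Big)\int A_{uu}.
$$

Apply (10) to the first sum, and use $N/d-1\prec m^{-1/2}$ for the second.

(c) The bounds on $a^*(G-M)y$ and $y^*(G-M)a$ follow from (11). Taking $\phi=y$ in (11) gives $y^*y'\prec n^{-1/2}+1/m\le2\gamma$. Together these bound $y^*Gy'=y^*(G-M)y'+My^*y'$.

The same argument bounds $y_J^*Gy_{J^c}$, uniformly in $N$ and $J$. Since $U_G$ is four times the average of this quantity over all subsets $J$, it obeys the same bound.

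Finally $D_G=MD_I+D_{G-M}$, and part (b) bounds the second term. In cases (i) and (ii), part (b) also gives $D_I\prec\rho$. In case (iii), $D_I=\frac\alpha N\sum_j(|u_j|^2-1)$, and (10) gives $D_I\prec m^{-1/2}\sqrt{\mu-1}+1/m\le Cm^{-1/2}\gamma+\rho$. ∎

### B.3 Proof of Proposition 1

We add columns while moving the spectral parameter, as in the barrier method (Batson, Spielman and Srivastava, 2012; Chafaï and Tikhomirov, 2018). The parameter follows a complex characteristic, in the spirit of von Soosten and Warzel (2019). The induction on scales follows Knowles and Yin (2017), and Step 2 adapts the fluctuation averaging argument of Erdős et al. (2013).

Fix a small constant $\beta_0$. For $\gamma\le\beta\le\beta_0$ and $0\le k\le n$, put

$$
s=s_++(1+\mathrm i)\beta,\qquad z_k=-\frac\alpha s+\frac k{n(1+s)},\qquad \tau_k=\beta+\frac{n-k}n .
$$

Since $z_k=Z(s)-\frac{n-k}{n(1+s)}$, equation (3) gives $\operatorname{Im}z_k\asymp\beta\tau_k$ and $\partial_\beta z_k=O(\tau_k)$. Also $\sum_k1/(n\tau_k)=O(\log n)$. Consider the statement

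$$
\mathcal P(\beta):\qquad [\,G(z_k)-M_0(s)+M_1(s)\Delta\,]\prec\beta\quad\text{for every $k$ and every set of $k$ columns.}
$$

It holds at $\beta_0$, because the resolvent is then bounded. We show that $\mathcal P(\beta')$ implies $\mathcal P(\beta)$ whenever

$$
n^{C_0\delta}\gamma\le\beta\le\beta'\le\min(\beta_0,n^\delta\beta),
$$

for a suitable absolute constant $C_0$. Steps 1 to 4 use only $\beta\ge\gamma$, so their constants do not depend on $C_0$.

**Step 1: rough bounds.** If $|z-z'|\le\Lambda\min(\operatorname{Im}z,\operatorname{Im}z')$, then for real $\lambda$,

$$
\Big|\frac1{\lambda-z}-\frac1{\lambda-z'}\Big|\le\Lambda(1+\Lambda)\operatorname{Im}\frac1{\lambda-z'} .
$$

By the spectral theorem and Cauchy–Schwarz,

$$
|G_{ab}(z)-G_{ab}(z')|\le\Lambda(1+\Lambda)\sqrt{\operatorname{Im}G_{aa}(z')\operatorname{Im}G_{bb}(z')}. \tag{12}
$$

Consider a set of $j$ columns, with $k-j\ge0$ bounded. Apply (12) to $z=z_k(\beta)$ and $z'=z_j(\beta')$, for which $\Lambda=O(n^{2\delta})$. Statement $\mathcal P(\beta')$ gives $\operatorname{Im}G_{aa}(z')\prec\beta'$, because $\Delta$ is Hermitian. Hence at $z_k$ we have $[G-M_0(s)+M_1(s)\Delta]\prec_\delta\beta$, and so

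$$
g-s\prec_\delta\beta,\qquad [G-M_0(s)]\prec_\delta\beta+m^{-1/2},\qquad |Ga|^2\prec_\delta\tau_k^{-1}\le n\gamma^2 . \tag{13}
$$

Lemma 2(c) now applies to all these resolvents, and bounds its five displayed quantities by

$$
\psi=\gamma+m^{-1/2}\beta\le2\beta .
$$

We also have $(1+q)^{-1}\prec_\delta1$ and $(1+g)^{-1}\prec_\delta1$. Indeed, $q-s$ and $g-s$ are $\prec n^{C_1\delta}\beta$ for an absolute $C_1$. This suffices if $\beta\le n^{-2C_1\delta}$, and otherwise (1) suffices.

**Step 2: fluctuation averaging.** Fix $k$ columns and $z=z_k$. Let $\xi_i=Q_iq_i=q_i-g^{(i)}$. We show that

$$
\frac1n\sum_i\xi_i\prec_\delta\psi^2. \tag{14}
$$

Put $\bar\psi=n^{C\delta}\psi$ with $C$ large enough. For small $\delta$ we have $n^{-1/2}\le\bar\psi\le n^{-c}$. For a set $B$ of indices, let $Q_B=\prod_{j\in B}Q_j$ and $\mathbb E_B=\prod_{j\in B}\mathbb E_j$. We first claim that, for $i\notin B$ and $|B|$ bounded,

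$$
Q_B\xi_i\prec\bar\psi^{|B|+1}. \tag{15}
$$

For $B=\emptyset$ this is Step 1. Otherwise put $\Gamma_{jl}=y_j^*G^{(B\cup\{i\})}y_l$, and for $V\subset B$ let

$$
q[V]=\Gamma_{ii}-\Gamma_{iV}(I+\Gamma_{VV})^{-1}\Gamma_{Vi}.
$$

By the Woodbury formula, $q[B]=q_i$. For $V\ne B$, the variable $q[V]$ does not depend on some column of $B$. Hence

$$
Q_Bq_i=Q_B\sum_{V\subset B}(-1)^{|B\setminus V|}q[V].
$$

Expand the inverse in powers of its off-diagonal part. This writes $q[V]-\Gamma_{ii}$ as a sum over paths $i,j_1,\dots,j_h,i$ with inner vertices in $V$. The weight of a path does not depend on $V$, and by Step 1 it is at most $\bar\psi^{h+1}$ in modulus. The alternating sum retains only the paths that visit all of $B$. These have $h\ge|B|$, which proves (15).

Now expand $\mathbb E|\frac1n\sum_i\xi_i|^{2r}$ as a sum over $(i_1,\dots,i_{2r})$. Let $\mathcal L$ be the set of indices that occur exactly once. Decompose the $l$-th factor using $1=\sum_{B_l\subset\mathcal L}Q_{B_l}\mathbb E_{\mathcal L\setminus B_l}$.

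In a term with nonzero expectation, each $j\in\mathcal L$ belongs to some $B_l$ with $i_l\ne j$. Otherwise only the factor $\xi_j$ would depend on $y_j$, and $\mathbb E_j\xi_j=0$. By (15), such a term is $\prec\bar\psi^{2r+|\mathcal L|}$. There are $O(n^{r+|\mathcal L|/2})$ tuples with a given value of $|\mathcal L|$. Since $n^{-1/2}\le\bar\psi$, the moment is $\prec\bar\psi^{4r}$. This proves (14).

**Step 3: the trace.** By (2) and (13), $g^{(i)}-g\prec_\delta\gamma^2$. Expand $f(q_i)$ to first order around $g$ in (2), and use (14). This gives

$$
\alpha+z_kg-\tfrac knf(g)\prec_\delta\psi^2 .
$$

The definition of $z_k$ gives the exact factorization

$$
(1+g)\big(\alpha+z_kg-\tfrac knf(g)\big)=(g-s)\big(z_kg-\alpha/s\big).
$$

By (1), $\operatorname{Im}(z_kg)\ge0$, whereas $\operatorname{Im}(-\alpha/s)\ge c\beta$. Thus $g-s\prec_\delta\psi^2/\beta\le2\psi$. It follows that $q_i-s\prec_\delta\psi$.

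**Step 4: the martingale.** Let $G_j$ be the resolvent of the first $j$ columns. Put $R_j=G_{j-1}(z_j)$ and $\hat q_j=y_j^*R_jy_j$. Step 3, applied to these $j$ columns, gives $\hat q_j-s\prec_\delta\psi$. The resolvent identity gives

$$
G_j(z_j)-G_{j-1}(z_{j-1})=-\frac{R_jy_jy_j^*R_j}{1+\hat q_j}+\frac{R_j^2}{n(1+s)}-\frac{R_jG_{j-1}(z_{j-1})R_j}{n^2(1+s)^2}.
$$

By (13), the $(a,b)$ entry of the last term is $\prec_\delta(n\tau_j)^{-1}(n\beta^2)^{-1}\le\gamma/(n\tau_j)$. Sum over $j\le k$ and use $G_0(z_0)=M_0(s)I$. Up to a matrix $X$ with $[X]\prec_\delta\gamma$,

$$
G_k(z_k)-M_0(s)=-\frac1{1+s}\sum_{j\le k}R_j\Big(y_jy_j^*-\frac In\Big)R_j+\sum_{j\le k}\frac{\hat q_j-s}{(1+s)(1+\hat q_j)}\,R_jy_jy_j^*R_j . \tag{16}
$$

Each of the sequences $Y_j=y_j^*R_jb$, $a^*R_jy_j$ and $a^*y_j$ satisfies $Y_j\prec_\delta1$ and

$$
\sum_j\mathbb E_j|Y_j|^2\prec_\delta\sum_j\frac1{n\tau_j}\prec1 .
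$$

By Lemma 3 and Cauchy–Schwarz, the $(a,b)$ entry of the second sum in (16) is $\prec_\delta\psi$.

In the first sum, write $M=M_0(s)$ and $P_j=y_jy_j^*-I/n$, and decompose

$$
R_jP_jR_j=M^2P_j+(R_j-M)P_jR_j+MP_j(R_j-M).
$$

The first part contributes exactly $-M_1(s)\Delta$ to (16). The $(a,b)$ entries of the other two have the form $Q_j(X_jY_j)$, up to a bounded constant, with $X_j=a^*(R_j-M)y_j$ or $X_j=y_j^*(R_j-M)b$. Both are $\prec_\delta\psi$ by Step 1. Lemma 3 therefore gives, for an absolute constant $C_2$,

$$
[\,G_k(z_k)-M_0(s)+M_1(s)\Delta\,]\prec n^{C_2\delta}\big(\gamma+m^{-1/2}\beta\big).
$$

Choose $C_0=C_2$, and take $\delta$ small enough that $n^{C_2\delta}\le m^{1/2}$. This proves $\mathcal P(\beta)$.

**Step 5: conclusion.** At most $\lceil1/\delta\rceil$ iterations reach $\beta=n^{C_0\delta}\gamma$. For $j\ge n-2$, the point $z_j(\beta)$ is within $O(\beta^2)$ of $\theta$ and has imaginary part of order $\beta^2$. A last application of (12), with $\Lambda\le n^{C\delta}$, moves the estimate to any $z$ in the stated window. Replacing $s$ by $s_+$ costs $O_\prec(\beta)$, which completes the proof. ∎
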